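# A fast deterministic algorithm for the approximation of matrices in the trace norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a deterministic algorithm that approximates an arbitrary complex $m\times n$ matrix $A$, with $m\ge n$, by a matrix $Z$ of rank at most $k$. For fixed $\varepsilon>0$ and any precision $\eta\le 1/2$, the trace norm of $A-Z$ is at most $1+\varepsilon$ times the least possible, plus $\eta$ times the trace norm of $A$. The cost is $O(mn)+k^2m^{1+o(1)}\log(1/\eta)$ operations, counted in exact arithmetic with dense singular value decompositions at their usual cubic cost. Fast matrix multiplication is not used. For $n\times n$ matrices, inverse-polynomial $\eta$, and $k\le n^{1/2-c}$ with fixed $c>0$, the cost is linear in the size of the input.

The classical deterministic methods cost about $kmn$ operations, and the familiar ways of removing the factor $k$ are randomized. Our algorithm reads $A$ only through an explicit linear sketch of $km^{1+o(1)}$ numbers, a size that is optimal up to the factor $m^{o(1)}$. For rank-one approximation of square matrices, no other Schatten norm admits a relative-error guarantee from so small a deterministic linear sketch. The constants are very large, and the result is theoretical.

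*Keywords:* Deterministic; Low rank; Trace norm; SVD; Expander; Extractor

## 1. Introduction

Many computations begin by replacing a large matrix with one of low rank. For an $m\times n$ matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the best replacement of rank $k$ is the truncated singular value decomposition (SVD) $A_k$. Its error is $\sigma_{k+1}$ in the spectral norm, and

$$\tau=\|A-A_k\|_1=\sum_{i>k}\sigma_i$$

in the trace norm. Pivoted QR decompositions [19] and Frequent Directions [17] approximate $A$ deterministically, at a cost of order at least $kmn$.

Woolfe, Liberty, Rokhlin, and Tygert [31] lowered the cost to $O(mn\log l+l^2(m+n))$ by compressing $A$ with $l$ rows of a randomized Fourier transform. They proved error bounds for $l$ of order $k^2$, and observed that $l$ close to $k$ works in practice. Later work reduced the provable $l$ [8,20], removed the logarithm [11], and treated the trace norm [26]. All of these algorithms can fail.

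This leaves open whether the saving of the factor $k$ depends on randomness. We show that, in the trace norm, a fixed fast transform suffices for all matrices simultaneously.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $m\ge n\ge k\ge1$ and $0<\eta\le1/2$, and put*

$$\Gamma=\exp\big(C_\varepsilon(\log 2m)^{3/4}\big)=m^{o(1)}.$$

*There is a linear map $\Phi$, depending only on $m,n,k,\varepsilon$, such that the following hold for every complex $m\times n$ matrix $A$, in the cost model of Section 2.*

1. *$\Phi(A)$ has at most $km\Gamma$ entries. A deterministic algorithm computes it in at most $C_\varepsilon mn$ operations, including the construction of $\Phi$.*
2. *From $\Phi(A)$ alone, a deterministic algorithm computes in at most $k^2m\Gamma\log(1/\eta)$ operations an SVD of a matrix $Z$ of rank at most $k$ satisfying*

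$$\|A-Z\|_1\le(1+\varepsilon)\|A-A_k\|_1+\eta\|A\|_1. \tag{1}$$

*More generally, put $\Delta=\varepsilon\tau+\eta\|A\|_1$. For every normalized unitarily invariant norm,*

$$|||A-Z|||\le|||A-A_k|||+\Delta,\qquad\text{and}\qquad\sum_{i\le k}|\sigma_i(A)-\sigma_i(Z)|\le\Delta. \tag{2}$$

For square matrices and inverse-polynomial $\eta$, the cost is $O(n^2)$ when $k\le n^{1/2-c}$. It is $o(kn^2)$ whenever $k\to\infty$ and $k\le n^{1-c}$.

In the spectral norm, (2) gives an error of at most $(1+\varepsilon n)\sigma_{k+1}$, apart from the term in $\eta$. This is no larger in order than the bound $\sqrt{kmn}\,\sigma_{k+1}$ of [31, Section 5.3]. For square matrices it is weaker than the bound $\sqrt m\,\sigma_{k+1}$ of [31, Section 5.2]. When $\tau=O(\sigma_{k+1})$, as with geometric decay, (2) gives $(1+O(\varepsilon))\sigma_{k+1}$.

We know of no earlier deterministic algorithm with cost $O(mn)$ and a relative-error bound for unbounded $k$. The closest results are the following.

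- Forbes and Shpilka [16] recover an $n\times n$ matrix of exact rank $k$ from $4nk$ explicit measurements in $O(kn^2+k^3n)$ operations. They leave stability under noise open.
- Random measurements give stable recovery [9]. Khajehnejad, Oymak, and Hassibi [24] study recovery by means of subspace expanders.
- Bhattacharjee et al. [7] approximate singular values of matrices with bounded entries deterministically. Their additive error is $\varepsilon\max\{n,\|A\|_1\}$, at cost $\tilde O(n^2/\varepsilon^8)$, and at most $1/\varepsilon$ singular values exceed that error.
- Fast rectangular multiplication [13] makes products with sufficiently thin matrices cost $n^{2+o(1)}$. Our algorithm never multiplies $A$ by an unstructured matrix.

Our sketch is a matrix analogue of sparse recovery by lossless expanders [4,23]. We change bases on both sides of $A$ in a few different ways, and each time keep only the diagonal blocks. There are many more blocks than bases, so the amount of data shrinks and the operation can be repeated at geometrically decreasing cost.

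The bases must divide every low-rank matrix evenly among the blocks. This property is a form of the quantum-to-classical extractors of Berta, Fawzi, and Wehner [5]. That such evenness preserves geometry is a principle of Hayden and Winter [21]. The use of unbiased bases followed by an extractor comes from Indyk [22] and from Fawzi, Hayden, and Sen [15]. The combination of a large expander with a small extractor follows the plan of [10].

Section 2 fixes notation, and Section 3 assembles known tools. Section 4 constructs the transform and shows that it preserves sums of leading singular values. Section 5 gives the algorithm and proves Theorem 1.1. Section 6 gives lower bounds, and Section 7 discusses what remains open.

## 2. Notation

We write $\|A\|$, $\|A\|_F$, and $\|A\|_p$ for the spectral, Frobenius, and Schatten $p$-norms, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The Ky Fan norm is

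$$\|A\|_{(j)}=\sigma_1(A)+\dots+\sigma_j(A),$$

where singular values beyond the last are zero. A unitarily invariant norm is *normalized* if it agrees with the spectral norm on matrices of rank one. A *contraction* has spectral norm at most $1$. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbf E$ denotes a uniform average over a finite set.

For a finite family $(\omega_x)$ of positive semidefinite matrices of the same size, put

$$\operatorname{guess}(\omega_x)=\max\Big\{\sum_x\operatorname{tr}E_x\omega_x:\ E_x\succeq0,\ \sum_xE_x\preceq I\Big\}.$$

Arithmetic is exact. Arithmetic operations, comparisons, elementary functions, and operations on indices have unit cost. As in [31], the SVD of a dense $a\times b$ matrix is charged $O(ab\min\{a,b\})$ operations. Large matrices of low rank are stored as products of two thin factors. If an $m\times n$ matrix has factors with $p$ columns, its SVD then costs $O(mp^2)$.

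## 3. Preliminaries

This section records some matrix inequalities, an expander, and an extractor. The last two are versions of known constructions, proved here in the form that we need.

### 3.1. Facts from linear algebra

We use Hölder's inequality for Schatten norms, Fan's dominance theorem, and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for Hermitian $X,Y$; see [6]. We also use

$$\sum_{i\in J}|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_{(|J|)}\quad\text{for every index set }J, \tag{3}$$

$$|\langle S,Y\rangle|\le\|Y\|_{(p)}\quad\text{for every contraction $S$ of rank at most }p, \tag{4}$$

$$\|P-Q\|_F^2\le\|P^2-Q^2\|_1\quad\text{for }P,Q\succeq0. \tag{5}$$

See [6] for (3) and (4), and [27] for (5).

The first lemma shows that an approximation in a Ky Fan norm can be truncated to a nearly optimal approximation of rank $k$.

**Lemma 3.1.** *Suppose that $j\ge4k$ and $\|A-B\|_{(j)}\le d$. Then $Z=B_k$ satisfies (2) with $\Delta=2d+4k\tau/j$.*

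**Proof.** The bound on singular values is (3). For $p\le j$, the triangle inequality and (3) give

$$\|A-Z\|_{(p)}\le d+\sum_{i=k+1}^{k+p}\sigma_i(B)\le\|A-A_k\|_{(p)}+2d.$$

For $p>j$, we use $\sigma_i(A-Z)\le\sigma_{i-k}(A)$ to obtain

$$\sum_{i=j+1}^p\sigma_i(A-Z)\le2k\,\sigma_{j-k+1}(A)+\sum_{i=j+k+1}^{p+k}\sigma_i(A).$$

Moreover, $\sigma_{j-k+1}(A)\le\tau/(j-2k+1)\le2\tau/j$. Hence $\|A-Z\|_{(p)}\le\|A-A_k\|_{(p)}+\Delta$ for all $p$.

Thus the singular values of $A-Z$ are weakly majorized by $(\sigma_{k+1}+\Delta,\sigma_{k+2},\dots)$. Fan's dominance theorem completes the proof. □

### 3.2. An expander acting on matrices

The group $\mathbb Z^2\rtimes SL_2(\mathbb Z)$ is generated by the two unit translations and the two elementary shears. We use its relative property (T), in the following form [28], [3, Theorem 4.2.2]. In a unitary representation with no nonzero $\mathbb Z^2$-invariant vector, every unit vector is moved a distance at least $1/10$ by one of these generators.

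For $N\ge1$, consider six unitary operators on $\mathbb C^{N^2}=\ell^2((\mathbb Z/N\mathbb Z)^2)$: the two elementary shears, the two unit translations, and multiplication by $e^{2\pi ix_1/N}$ and by $e^{2\pi ix_2/N}$. Adjoin 26 copies of the identity, and index the resulting list as $(u_a)_{a\in\mathbb F_2^5}$. Each $u_a$ has one nonzero entry per row.

The next lemma is a variant of the quantum Margulis expander [18].

**Lemma 3.2.** *There is an absolute constant $\lambda<1$ such that, for every character $\chi$ of $\mathbb F_2^5$ and every $N^2\times N^2$ matrix $S$ of trace zero,*

$$\|\mathbf E_a\,\chi(a)\,u_aSu_a^*\|_F\le\lambda\|S\|_F.$$

**Proof.** If $\chi$ is nontrivial, the average equals $\mathbf E_a\chi(a)(u_aSu_a^*-S)$, whose norm is at most $\frac{12}{32}\|S\|_F$.

Suppose that $\chi$ is trivial, and put $d=\max_a\|u_aSu_a^*-S\|_F$. The shears and translations represent $\mathbb Z^2\rtimes SL_2(\mathbb Z)$. So do the shears and multiplications, if $SL_2(\mathbb Z)$ acts by inverse transposes. Both representations act on matrices by conjugation.

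Let $P_1$ and $P_2$ be the orthogonal projections onto their $\mathbb Z^2$-invariant vectors. These vectors are the convolution matrices and the diagonal matrices, respectively. Since $\mathbb Z^2$ is normal, their orthogonal complements are subrepresentations. Hence $\|S-P_1S\|_F\le10d$ and $\|S-P_2S\|_F\le10d$.

A convolution matrix has constant diagonal, and $P_1$ preserves traces, so $P_2P_1S=0$. Therefore

$$\|S\|_F\le\|S-P_2S\|_F+\|P_2(S-P_1S)\|_F\le20d.$$

Writing $S_a=u_aSu_a^*$, we conclude that

$$\|\mathbf E_aS_a\|_F^2=\|S\|_F^2-\tfrac12\mathbf E_{a,a'}\|S_a-S_{a'}\|_F^2\le\Big(1-\frac{26}{1024\cdot400}\Big)\|S\|_F^2.\qquad\square$$

### 3.3. An extractor for families of matrices

The next lemma divides a family of positive semidefinite matrices into $2^h$ nearly equal parts, using only polynomially many partitions. The construction is Trevisan's [30], with the code of [1]. Its validity for matrices is due to De, Portmann, Vidick, and Renner [14], and the one-bit step follows König and Terhal [25].

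**Lemma 3.3.** *Suppose that $h$ is a sufficiently large integer and $h\le w\le h^2$, and put $\Lambda=2^{2h^{5/4}}$. In $h^{O(1)}$ operations one can construct $h^{O(1)}$ maps $\varphi_z:\{0,1\}^w\to\{0,1\}^h$, each computable in $h^{O(1)}$ operations and each with all $2^h$ fibers of equal size, with the following property.*

*If $\omega_x\succeq0$ for $x\in\{0,1\}^w$, and $\omega=\sum_x\omega_x$ has trace at most $1$, then*

$$\mathbf E_z\sum_{a\in\{0,1\}^h}\Big\|\sum_{\varphi_z(x)=a}\omega_x-2^{-h}\omega\Big\|_1\le h\big(h^{-11}+\Lambda\operatorname{guess}(\omega_x)\big)^{1/2}. \tag{6}$$

**Proof.** Put $\ell=\lceil13\log_2h\rceil$. For $v\in\{0,1\}^{w-h}$, let $p_v$ be the polynomial with coefficients $v$. Define $f_v(y,y')=p_v(y)\cdot y'\in\mathbb F_2$ for $y,y'\in\mathbb F_{2^\ell}$, where the dot is the inner product of bit strings. Counting roots of $p_v-p_{v'}$ gives

$$0\le\mathbf E(-1)^{f_v+f_{v'}}\le h^{-11}\qquad(v\ne v'). \tag{7}$$

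Choose sets $J_1,\dots,J_h\subset\{1,\dots,d\}$ of size $2\ell$, with $d=O(\log h)$, whose pairwise intersections have size at most $u=\frac14\log_2h$. This can be done greedily by exhaustive search. Indeed, the fraction of sets meeting a given one in more than $u$ points is at most $2^{2\ell}(2\ell/d)^u$, which is below $1/h$ when $d/\ell$ is a large constant.

Write $x=(x',v)$ with $x'\in\{0,1\}^h$. For $z\in\{0,1\}^d$, define the $g$th bit of $\varphi_z(x)$ to be $x'_g+f_v(z|_{J_g})$. The fibers have equal size because of the summand $x'$.

Telescoping over the output bits bounds the left side of (6) by

$$\sum_{g=1}^h\mathbf E_z\sum_{a\in\{0,1\}^{g-1}}\Big\|\sum_{x:\ \varphi_z(x)\text{ begins with }a}(-1)^{\varphi_z(x)_g}\omega_x\Big\|_1. \tag{8}$$

Fix $g$ and the bits of $z$ outside $J_g$. For each $x$, each of the first $g-1$ output bits now depends on at most $u$ free bits, so its truth table has at most $h^{1/4}$ entries. Classify the strings $x$ by these tables and by $x'$. There are at most $\Lambda$ classes $C$. The sum over $a$ in (8) is at most $\sum_C\|B_C\|_1$, where

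$$B_C=\sum_{x\in C}(-1)^{f_v(z|_{J_g})}\omega_x.$$

Put $\omega_C=\sum_{x\in C}\omega_x$ and $p_C=\operatorname{tr}\omega_C$. For $x\in C$, put $\tilde\omega_x=\omega_C^{-1/4}\omega_x\omega_C^{-1/4}$, with inverses taken on the range of $\omega_C$. Hölder's inequality gives

$$\|B_C\|_1\le p_C^{1/2}\,\|\omega_C^{-1/4}B_C\,\omega_C^{-1/4}\|_F.$$

The numbers $\operatorname{tr}\tilde\omega_x\tilde\omega_y$, for $x,y\in C$, are nonnegative and sum to $p_C$. Taking $E_x=\omega_C^{-1/2}\omega_x\omega_C^{-1/2}$ on $C$, and zero elsewhere, shows that $\sum_{x\in C}\operatorname{tr}\tilde\omega_x^2\le\operatorname{guess}(\omega_x)$.

Distinct members of $C$ have distinct $v$. Averaging over the free bits and using (7) therefore yields

$$\mathbf E\|B_C\|_1\le p_C^{1/2}\big(h^{-11}p_C+\operatorname{guess}(\omega_x)\big)^{1/2}.$$

Summing over $C$ by the Cauchy–Schwarz inequality, and then over $g$, proves (6). □

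## 4. Mathematical apparatus

This section defines the property required of the transform, derives its consequences, and constructs a transform that has it.

### 4.1. Even splittings

A *splitting* of $\mathbb C^m$ is a list $R_1,\dots,R_D$ of $m'\times m$ matrices with $\sum_iR_i^*R_i=I$. It is *$(r,\delta)$-even* if every $m\times r$ matrix $X$ satisfies

$$\sum_{i=1}^D\Big\|X^*R_i^*R_iX-\frac1DX^*X\Big\|_1\le\delta\|X\|_F^2. \tag{9}$$

Given splittings $(R_i)$ of $\mathbb C^m$ and $(\tilde R_i)$ of $\mathbb C^n$ of the same length, put

$$\Phi_i(A)=R_iA\tilde R_i^*,\qquad\Phi^*(S_1,\dots,S_D)=\sum_iR_i^*S_i\tilde R_i.$$

The Cauchy–Schwarz inequality gives the first of the following bounds, and duality gives the second:

$$\|\Phi^*(S_1,\dots,S_D)\|\le\max_i\|S_i\|,\qquad\sum_i\|\Phi_i(A)\|_1\le\|A\|_1. \tag{10}$$

**Observation 4.1.** Suppose that $(R_i)$ is $(r,\delta)$-even and that $(R'_{i'})$ is an $(r,\delta')$-even splitting of $\mathbb C^{m'}$. Then the splitting $(R'_{i'}R_i)$ is $(r,\delta+\delta')$-even. To see this, apply (9) to each $R_iX$, use $\sum_i\|R_iX\|_F^2=\|X\|_F^2$, and then apply (9) to $X$.

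The next lemma shows that even splittings preserve Ky Fan norms. Its second assertion applies to matrices of any rank.

**Lemma 4.2.** *Suppose that both splittings are $(r,\delta)$-even, that all their dimensions are at least $r$, and that $j\le r$. Write $[A]=\sum_i\|\Phi_i(A)\|_{(j)}$. If $A$ has rank at most $r$, then*

$$\big|[A]-\|A\|_{(j)}\big|\le2\sqrt\delta\,\|A\|_1. \tag{11}$$

*For arbitrary $A$,*

$$\big|[A]-\|A\|_{(j)}\big|\le\big(2\sqrt\delta+j/r\big)\|A\|_1. \tag{12}$$

**Proof.** Let $A=U\Sigma V^*$ be an SVD with $\Sigma$ of size $r\times r$. Form polar decompositions

$$R_iU\Sigma^{1/2}=U_iP_i,\qquad\tilde R_iV\Sigma^{1/2}=V_i\tilde P_i,$$

where $U_i$ and $V_i$ have orthonormal columns. The matrices $\Phi_i(A)$ and $P_i\tilde P_i$ have the same nonzero singular values.

Put $Q=(\Sigma/D)^{1/2}$. By (5) and (9), each of $\sum_i\|P_i-Q\|_F^2$ and $\sum_i\|\tilde P_i-Q\|_F^2$ is at most $\delta\|A\|_1$. Also $\sum_i\|\tilde P_i\|_F^2=D\|Q\|_F^2=\|A\|_1$. Hence

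$$\sum_i\|P_i\tilde P_i-\Sigma/D\|_1\le\sum_i\big(\|P_i-Q\|_F\|\tilde P_i\|_F+\|Q\|_F\|\tilde P_i-Q\|_F\big)\le2\sqrt\delta\,\|A\|_1,$$

which implies (11).

For arbitrary $A$, cut its SVD into consecutive pieces $A^{(0)},A^{(1)},\dots$ of $r$ terms each, the last possibly shorter. Then $\|A^{(0)}\|_{(j)}=\|A\|_{(j)}$, and $\|A^{(p)}\|_{(j)}\le(j/r)\|A^{(p-1)}\|_1$ for $p\ge1$. Since $[\,\cdot\,]$ is a seminorm, applying (11) to each piece proves (12). □

### 4.2. Nearly unbiased decompositions

Fix positive integers $b,c,N$, and put

$$t=2^c,\qquad q=5bc,\qquad M=4^qN^2.$$

Let $\mathbb F$ be the field with $2^q$ elements. Identify its additive group with $(\mathbb F_2^5)^{bc}$, so that $\zeta\in\mathbb F$ has digits $\zeta_1,\dots,\zeta_{bc}$. Regard a vector in $\mathbb C^M$ as a function $\psi:\mathbb F^2\to\mathbb C^{N^2}$.

Choose distinct elements $\alpha_s\in\mathbb F$, indexed by $s\in\{0,1\}^c$. Let $I_s\subset\{1,\dots,bc\}$ be the support of the string consisting of $b$ copies of $s$. Put $U_{s,\zeta}=\prod_{g\in I_s}u_{\zeta_g}$, with the factors in increasing order of $g$. For $x=(y,\xi)\in\mathbb F^2$, define

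$$W_{s,x}\psi=2^{-q/2}\sum_{\zeta\in\mathbb F}(-1)^{\xi\cdot\zeta}\,U_{s,\zeta}\,\psi(\zeta,\,y+\alpha_s\zeta). \tag{13}$$

This applies the matrices $U_{s,\zeta}$ and then a Walsh–Hadamard transform along each line of slope $\alpha_s$. For fixed $s$, the blocks $W_{s,x}$ therefore make up a unitary matrix. The matrices $\Pi_{s,x}=W_{s,x}^*W_{s,x}$ are mutually orthogonal projections with sum $I$.

The next lemma shows that the block-diagonal parts of a low-rank matrix in two of these decompositions are nearly orthogonal.

**Lemma 4.3.** *If $s\ne s'$ and $S$ is a Hermitian $M\times M$ matrix, then*

$$\sum_{x,x'}\operatorname{tr}\big(\Pi_{s,x}S\Pi_{s,x}\Pi_{s',x'}S\Pi_{s',x'}\big)\le\lambda^b\|S\|_F^2+\frac{(\operatorname{tr}S)^2}M. \tag{14}$$

**Proof.** Put $\beta=\alpha_s+\alpha_{s'}\ne0$ and $V_\zeta=U_{s,\zeta}U_{s',\zeta}^*$. Lines of different slopes meet once, so

$$W_{s,(y,\xi)}W_{s',(y',\xi')}^*=\pm2^{-q}V_\zeta,\qquad\text{where }y'=y+\beta\zeta.$$

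Let $T_y=\sum_\xi W_{s,(y,\xi)}SW_{s,(y,\xi)}^*$, and define $T'_y$ similarly from $s'$. The left side of (14) equals

$$2^{-q}\sum_y\big\langle T_y,\ \mathbf E_\zeta V_\zeta T'_{y+\beta\zeta}V_\zeta^*\big\rangle. \tag{15}$$

We have $\sum_y\operatorname{tr}T_y=\operatorname{tr}S$ and $\sum_y\|T_y\|_F^2\le2^q\|S\|_F^2$, and likewise for $T'$.

Split each $T_y$ and $T'_y$ into a multiple of the identity and a matrix of trace zero. The cross terms in (15) vanish. The multiples of the identity contribute $(\operatorname{tr}S)^2/M$.

On the parts of trace zero, the operator in (15) is a convolution in $y$. By Fourier transformation, its norm is the largest norm of the maps

$$T\mapsto\mathbf E_\zeta\,\chi(\zeta)V_\zeta TV_\zeta^*,$$

where $\chi$ ranges over the additive characters of $\mathbb F$. Each character is a product of characters of the digits.

At least $b$ positions belong to exactly one of $I_s$ and $I_{s'}$, and each of their digits occurs exactly once in $V_\zeta$. Fix the other digits. The remaining average is a composition of isometries and of at least $b$ maps from Lemma 3.2 or their adjoints. All of these preserve trace zero, so the norm is at most $\lambda^b$. The parts of trace zero thus contribute at most $\lambda^b\|S\|_F^2$. □

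The next lemma is an uncertainty principle. After a small change in a matrix with few columns, its blocks satisfy the condition under which (6) is useful. The argument by pairwise overlaps is related to that of [29].

**Lemma 4.4.** *Suppose that $\Lambda>0$, $r\le M$, and $X$ is an $M\times r$ matrix with $\|X\|_F=1$. Then there are matrices $Y_s$ with $\|Y_s\|_F\le1$ such that*

$$v:=\mathbf E_s\Big(\|X-Y_s\|_F^2+\Lambda\operatorname{guess}(Y_s^*\Pi_{s,x}Y_s)\Big)\le\frac1t+\Lambda^{1/2}\Big(\lambda^b+\frac rM\Big)^{1/4}. \tag{16}$$

**Proof.** For each $s$, let $Y_s$ minimize the expression being averaged over the unit ball, and call the minimum $v_s$.

A family $(E_x)$ in the definition of guess determines a positive semidefinite operator $\mathcal EY=\sum_x\Pi_{s,x}YE_x$ on $M\times r$ matrices. The function $\|X-Y\|_F^2+\Lambda\langle Y,\mathcal EY\rangle$ is convex in $Y$ and affine in $(E_x)$. Both variables range over compact convex sets, so the minimum and maximum may be exchanged.

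For fixed $(E_x)$, the minimizer is $(I+\Lambda\mathcal E)^{-1}X$, which lies in the unit ball. Taking a maximizing family, we obtain

$$v_s=\langle X,\mathcal K_sX\rangle,\qquad\mathcal K_sY=\sum_x\Pi_{s,x}YK_{s,x},\qquad K_{s,x}=\Lambda E_x(I+\Lambda E_x)^{-1}.$$

In particular, $0\preceq\mathcal K_s\preceq I$ and $\sum_xK_{s,x}^2\preceq\Lambda I$.

Write $X=UP$ in polar form, so that $\|P\|_F=1$. Put $\tilde X=UP^{1/2}$ and $S=\tilde X\tilde X^*$. Then $\|S\|_F=1$ and $(\operatorname{tr}S)^2\le r$. For $s\ne s'$,

$$\langle\mathcal K_sX,\mathcal K_{s'}X\rangle=\sum_{x,x'}\operatorname{tr}\Big(\big(\tilde X^*\Pi_{s,x}\Pi_{s',x'}\tilde X\big)\big(P^{1/2}K_{s',x'}K_{s,x}P^{1/2}\big)\Big).$$

The squared Frobenius norms of the first factors sum to the left side of (14).

For the second factors, use $\|P^{1/2}TP^{1/2}\|_F^2\le\|PT\|_F\|TP\|_F$ with $T=K_{s',x'}K_{s,x}$. Each of $\sum_{x,x'}\|PT\|_F^2$ and $\sum_{x,x'}\|TP\|_F^2$ is at most $\Lambda^2$. The Cauchy–Schwarz inequality now gives

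$$|\langle\mathcal K_sX,\mathcal K_{s'}X\rangle|\le\Lambda(\lambda^b+r/M)^{1/2}.$$

Since $\|\mathcal K_sX\|_F^2\le v_s$, we have

$$v^2\le\|\mathbf E_s\mathcal K_sX\|_F^2\le v/t+\Lambda(\lambda^b+r/M)^{1/2},$$

and (16) follows. □

### 4.3. A fast even splitting

The following theorem reduces the dimension by a factor exponential in $h$, at a cost per coordinate polynomial in $h$.

**Theorem 4.5.** *There are absolute constants $C$ and $h_*$ with the following property. Suppose that $h\ge h_*$ and $m\ge r\,2^{h^{3/2}}$. Then there is an $(r,h^{-4})$-even splitting of $\mathbb C^m$ with*

$$D\le h^C2^h,\qquad2^{-h}m\le m'\le2^{2-h}m.$$

*The length $D$ depends only on $h$, and $m'$ is nondecreasing in $m$. Each of the maps $\psi\mapsto(R_i\psi)_i$ and $(\psi_i)_i\mapsto\sum_iR_i^*\psi_i$ can be constructed and applied deterministically in at most $h^Cm$ operations.*

**Proof.** Take $\Lambda=2^{2h^{5/4}}$ and $c=\lceil11\log_2h\rceil$. Let $b$ be the least integer with $\lambda^b\le\frac12h^{-44}\Lambda^{-2}$. Then $w=2q$ is of order $h^{5/4}\log h$, so $h\le w\le h^{3/2}$ for large $h$.

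Put $N=\lceil(m/4^q)^{1/2}\rceil$. Then $m\le M\le4m$, and we embed $\mathbb C^m$ in $\mathbb C^M$ by appending zeros. For large $h$ we have $r/M\le\frac12h^{-44}\Lambda^{-2}$, so the right side of (16) is at most $2h^{-11}$.

Identify $\mathbb F^2$ with $\{0,1\}^w$, and let $t'$ be the number of maps in Lemma 3.3. Form $R_{s,z,a}$ by stacking the blocks $W_{s,x}$ with $\varphi_z(x)=a$ and dividing by $\sqrt{tt'}$. These matrices form a splitting with $D=tt'2^h$ and $m'=2^{-h}M$.

Put $\Pi_{s,z,a}=\sum_{\varphi_z(x)=a}\Pi_{s,x}$. The left side of (9) is $\mathbf E_sF_s(X)$, where

$$F_s(Y)=\mathbf E_z\sum_a\big\|Y^*\Pi_{s,z,a}Y-2^{-h}Y^*Y\big\|_1.$$

For $X,Y$ in the unit ball and any orthogonal projections $\Pi_a$ with sum $I$,

$$\sum_a\|X^*\Pi_aX-Y^*\Pi_aY\|_1\le\sum_a\big(\|\Pi_aX\|_F+\|\Pi_aY\|_F\big)\|\Pi_a(X-Y)\|_F\le2\|X-Y\|_F.$$

Hence $|F_s(X)-F_s(Y)|\le4\|X-Y\|_F$.

Let $\|X\|_F=1$, take $Y_s$ from Lemma 4.4, and bound $F_s(Y_s)$ by (6). Concavity of the square root gives, for large $h$,

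$$\mathbf E_sF_s(X)\le4\sqrt{2h^{-11}}+h\sqrt{3h^{-11}}\le h^{-4}.$$

Tables for $\mathbb F$ and for the maps $\varphi_z$ cost $2^{O(q)}h^{O(1)}$ operations, which is at most $m$ for large $h$. For each $s$, evaluating (13) at all $x$ costs $O(qM)$. Copying the blocks for each $z$ costs $O(t'M)$. The adjoint is applied by reversing these steps. □

## 5. Description of the algorithm

We first form the sketch and show how to apply its adjoint approximately in factored form. We then use the adjoint to fit a low-rank matrix to the sketch, and finally count the operations.

### 5.1. The sketch

Set

$$\gamma=\varepsilon/56,\qquad j=\lceil k/\gamma\rceil,\qquad h_0=\lceil\max\{h_*,4/\gamma\}\rceil,\qquad h_\nu=h_0+\nu,$$

$$\bar h=h_0+1+\big\lceil\sqrt{2\log_2m}\,\big\rceil,\qquad r=j\,(\bar h!)^2.$$

Begin with $(m_0,n_0)=(m,n)$. For $\nu=1,2,\dots$, as long as $n_{\nu-1}\ge r\,2^{h_\nu^{3/2}}$, apply Theorem 4.5 with parameter $h_\nu$. This gives splittings of $\mathbb C^{m_{\nu-1}}$ and $\mathbb C^{n_{\nu-1}}$ of a common length $D_\nu$. Their matrices have $m_\nu$ and $n_\nu$ rows, with $m_\nu\ge n_\nu\ge r$.

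Let $L$ be the number of levels obtained. Since $n_\nu\le2^{-\nu}n_{\nu-1}$, we have $L^2\le2\log_2m$. Therefore

$$h_{L+1}\le\bar h,\qquad n_L<r\,2^{\bar h^{3/2}}. \tag{17}$$

Place $A$ at the root of a tree. A matrix $B$ at level $\nu-1$ has the $D_\nu$ children $R_iB\tilde R_i^*$, formed with the splittings of level $\nu$. The sketch $\Phi(A)=(\Phi_i(A))_i$ is the list of leaves.

From now on, $[H]=\sum_i\|\Phi_i(H)\|_{(j)}$ denotes the sum over the leaves. By Observation 4.1, the composite splittings are $(r,\delta)$-even with $\delta\le\sum_{h>h_0}h^{-4}\le h_0^{-2}$. Also $j/r\le\gamma/2$. Thus (10) and (12) give, for every $m\times n$ matrix $H$,

$$[H]\le\|H\|_1,\qquad\big|[H]-\|H\|_{(j)}\big|\le\gamma\|H\|_1. \tag{18}$$

If $L=0$, then $\Phi$ is the identity and (18) is immediate.

### 5.2. Applying the adjoint

The adjoint of $\Phi$ can map leaves of rank $j$ to a matrix of very high rank. The next lemma shows that the result nevertheless has few large singular values, and that they can be found level by level.

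Given a contraction $S_i$ of rank at most $j$ at each leaf, ascend the tree by the following steps, for $\nu=L,\dots,1$.

1. At each node of level $\nu-1$, form $\sum_iR_i^*G_i\tilde R_i$ in factored form from the matrices $G_i$ at its children.
2. Compute its SVD, and discard the singular values smaller than $4h_\nu^{-2}$.

**Lemma 5.1.** *Every matrix retained by this procedure is a contraction of rank at most $r$. The matrix $G$ at the root satisfies $\|G-\Phi^*((S_i)_i)\|\le\gamma$.*

**Proof.** By (10), all the matrices are contractions, and errors do not grow as they pass upward. The total error is at most $\sum_\nu4h_\nu^{-2}\le4/h_0\le\gamma$.

We show by descending induction that the ranks at level $\nu$ are at most $p=j\prod_{\nu<\mu\le L}h_\mu^2$. Write $h=h_\nu$, and note that $ph^2\le r$.

Suppose that the sum in Step 1 has at least $ph^2$ singular values of size at least $4h^{-2}$. Let $Y=UV^*$, where $U$ and $V$ contain its leading $ph^2$ singular vectors. By (4) and (11),

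$$4p\le\Big|\sum_i\langle G_i,R_iY\tilde R_i^*\rangle\Big|\le\sum_i\|R_iY\tilde R_i^*\|_{(p)}\le p+2h^{-2}\cdot ph^2=3p.$$

This is impossible, so the retained rank is below $ph^2$. □

### 5.3. Fitting a correction of prescribed size

Suppose that we are given $\Phi(H)$ and a number $\rho\ge0$. We seek a matrix $W$ with $\|W\|_1\le\rho$ and small $[H-W]$, using matrix multiplicative weights [2]. Put

$$\mathcal H(\Theta)=\begin{pmatrix}0&\Theta\\\Theta^*&0\end{pmatrix},\qquad\Psi(\Theta)=\operatorname{tr}e^{\mathcal H(\Theta)}=m-n+2\sum_{i=1}^n\cosh\sigma_i(\Theta).$$

Start with $\Theta=0$, and repeat the following steps $T=\lceil\gamma^{-2}\log(m+n)\rceil$ times.

1. Compute an SVD $\Theta=U\Sigma V^*$, and set $W=2\rho\,U\sinh(\Sigma)V^*/\Psi(\Theta)$.
2. Compute the leaves $\Phi_i(H)-\Phi_i(W)$ and their SVDs. If $[H-W]\le4\gamma\rho$, return $W$.
3. At each leaf set $S_i=U_iV_i^*$, using its leading $j$ pairs of singular vectors, or all of them if there are fewer.
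4. Compute $G$ by Section 5.2, and replace $\Theta$ with $\Theta+\gamma G$.

If no matrix has been returned, report that $\rho$ is too small. The next lemma justifies this report.

**Lemma 5.2.** *Any returned matrix has $\|W\|_1\le\rho$ and rank at most $Tr$. If $\|H\|_1\le\rho$, then a matrix is returned.*

**Proof.** The first assertion follows from $\sinh\le\cosh$ and Lemma 5.1.

Suppose that $\|H\|_1\le\rho$ and that no matrix is returned. Index the iterations by $p=0,\dots,T-1$. Step 3 gives $\langle\Phi^*((S_i)_i),H-W_p\rangle=[H-W_p]$. Since $\|H-W_p\|_1\le2\rho$, Lemma 5.1 yields

$$\operatorname{Re}\langle G_p,H-W_p\rangle>2\gamma\rho. \tag{19}$$

The upper right block of $e^{\mathcal H(\Theta)}$ is $U\sinh(\Sigma)V^*$, and $e^{\gamma\mathcal H(G_p)}\preceq(1+\gamma^2)I+\gamma\mathcal H(G_p)$. The Golden–Thompson inequality therefore gives

$$\rho\log\Psi(\Theta_{p+1})\le\rho\log\Psi(\Theta_p)+\gamma^2\rho+\gamma\operatorname{Re}\langle G_p,W_p\rangle.$$

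On the other hand,

$$\rho\log\Psi(\Theta_T)\ge\rho\|\Theta_T\|\ge\gamma\sum_p\operatorname{Re}\langle G_p,H\rangle.$$

Since $\Psi(0)=m+n$, these inequalities and (19) give $\gamma^2\rho T<\rho\log(m+n)$. This contradicts the choice of $T$. □

### 5.4. Singular value decomposition

Compute $\Phi(A)$ and $[A]$. Put $Z^{(0)}=0$ and $\rho_p=2^{-p}[A]/\gamma$. For $p=0,1,\dots,\lceil\log_2(14/\eta)\rceil$, perform the following steps.

1. Run Section 5.3 on $\Phi(A)-\Phi(Z^{(p)})$, with $\rho=\rho_p$.
2. If it reports that $\rho_p$ is too small, stop. Otherwise let $Z^{(p+1)}$ be the rank-$k$ truncated SVD of $Z^{(p)}+W$.

The output $Z$ is the last iterate constructed.

**Proof of (1) and (2).** Put $M_p=\max\{\rho_p,2\tau\}$. We show by induction that every iterate satisfies

$$\|A-Z^{(p)}\|_1\le M_p. \tag{20}$$

For $p=0$, this is clear if $\|A\|_1\le2\tau$. Otherwise (18) gives

$$[A]\ge\|A\|_1-\tau-\gamma\|A\|_1\ge\gamma\|A\|_1,$$

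so $\rho_0\ge\|A\|_1$.

Suppose that (20) holds and that stage $p$ returns $W$. By (18),

$$\|A-Z^{(p)}-W\|_{(j)}\le4\gamma\rho_p+\gamma(M_p+\rho_p)\le6\gamma M_p.$$

Lemma 3.1 shows that $Z^{(p+1)}$ satisfies (2) with $\Delta$ replaced by

$$12\gamma M_p+4\gamma\tau\le14\gamma M_p. \tag{21}$$

Since $M_p\le2M_{p+1}$ and $\gamma\le1/56$,

$$\|A-Z^{(p+1)}\|_1\le\tau+14\gamma M_p\le\big(\tfrac12+28\gamma\big)M_{p+1}\le M_{p+1}.$$

This proves (20).

Stage $0$ returns $W=0$ at once, so there is a last stage $p$ that returns a matrix. If stage $p+1$ reports that its radius is too small, then Lemma 5.2 and (20) give $\rho_{p+1}<2\tau$. In this case $M_p\le4\tau$, and (21) is at most $56\gamma\tau=\varepsilon\tau$.

Otherwise $p$ is the final stage, and (21) is at most

$$28\gamma\tau+14\cdot2^{-p}[A]\le\varepsilon\tau+\eta\|A\|_1.$$

This proves (2). Its case of the trace norm is (1). □

**Remark 5.3.** An interpolative decomposition follows at an additional cost $O(k^2n\log n)$. Write $Z=U\Sigma V^*$, where $V$ has $k$ orthonormal columns, and apply [31, Observation 3.3] to $V^*$. This gives a set $J$ of $k$ columns and an interpolation matrix $P$, with entries of modulus at most $2$, such that $Z=Z_JP$ and $\|P\|\le\sqrt{4k(n-k)+1}$. Hence

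$$|||A-A_JP|||\le(1+\|P\|)\,|||A-Z|||.$$

### 5.5. Costs

In this subsection, the constant in $\Gamma$ may increase from line to line. By (17), each of$$r/k,\qquad n_L/k,\qquad D_\nu,\qquad T,\qquad\prod_{\nu\le L}4h_\nu^C$$

is at most $\Gamma$. Since $D_\nu m_\nu\le4h_\nu^Cm_{\nu-1}$, the matrices at any level have at most $m\Gamma$ rows in total. The leaves therefore have at most $km\Gamma$ entries.

**Forming the sketch.** To compute the children of a matrix $B$ with parameter $h$, first compute all the products $R_iB$. Then transform their rows, keeping the required blocks. This costs $O(h^{2C})$ operations per entry of $B$.

Together, the children have at most $16h^C2^{-h}$ times as many entries as $B$. The total cost is thus

$$O(mn)\sum_{\nu\ge1}h_\nu^{2C}\prod_{1\le\mu<\nu}\big(16h_\mu^C2^{-h_\mu}\big)\le C_\varepsilon mn,$$

because the series converges and depends only on $h_0$.

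**Decoding the sketch.** One iteration in Section 5.3 has the following costs.

1. The SVD of $\Theta$ costs $O(mT^2r^2)$.
2. Applying the composite splittings to the two factors of $W$ costs at most $Tr\,m\Gamma$. Multiplying the resulting factors at the leaves costs at most $Tr\,km\Gamma$.
3. The SVDs of the leaves cost at most $n_L\,km\Gamma$.
4. In Section 5.2, a node at level $\nu-1$ costs $O\big(m_{\nu-1}(D_\nu r)^2+m_{\nu-1}D_\nu rh_\nu^C\big)$. The sum over all nodes is at most $r^2m\Gamma$.

Each of these costs is at most $k^2m\Gamma$. The same bound covers the computation of $[A]$, of each $\Phi(Z^{(p)})$, and of each truncation.

There are $O(T\log(1/\eta))$ iterations, so decoding costs at most $k^2m\Gamma\log(1/\eta)$. This completes the proof of Theorem 1.1. □

## 6. Lower bounds for linear sketches

The following proposition shows that the size of our sketch is nearly optimal, and explains the choice of norm. The kernel argument is that of Cohen, Dahmen, and DeVore [12], applied to matrices.

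**Proposition 6.1.** *Let $m\ge n\ge k\ge1$ and $1\le p\le\infty$, and let $\Phi$ be a linear map from $m\times n$ matrices to $\mathbb C^s$. Suppose that there is a number $K$ such that, for every $\eta>0$, some map $Z_\eta$ satisfies*

$$\|A-Z_\eta(\Phi(A))\|_p\le K\|A-A_k\|_p+\eta\|A\|_1$$

*for all $A$. Then*

$$s\ge km\qquad\text{and}\qquad s\ge\frac{m\,n^{\min\{2-2/p,\,1\}}}{(K+1)^2}.$$

**Proof.** Taking $A=0$ gives $Z_\eta(0)=0$. Letting $\eta\to0$, we find that every $A$ in the kernel of $\Phi$ satisfies $\|A\|_p\le K\|A-A_k\|_p$. In particular, $\Phi$ is injective on the matrices supported in the first $k$ columns, so $s\ge km$.

Let $P$ project onto the orthogonal complement of the kernel. Its rank is at most $s$, so some matrix unit $E$ has $\|P(E)\|_F^2\le s/(mn)$. Taking $A=E-P(E)$ gives

$$1\le(K+1)\|P(E)\|_p\le(K+1)\,n^{\max\{1/p-1/2,\,0\}}\sqrt{s/(mn)}.\qquad\square$$

Thus, for $m=n$, $k=1$, and fixed $p>1$, a constant-factor guarantee requires a sketch of size $n^{1+\Omega(1)}$. For $p=1$, Theorem 1.1 attains the factor $1+\varepsilon$ with size $n^{1+o(1)}$.

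## 7. Conclusions and generalizations

Randomness is not needed to remove the factor $k$ from the leading cost of low-rank approximation in the trace norm. For square matrices, ranks up to $n^{1/2-c}$, fixed $\varepsilon$, and inverse-polynomial precision, the whole computation costs a constant multiple of reading the input. The same sketch works for every matrix, including matrices chosen with knowledge of the sketch.

Several questions remain.

1. The algorithm does not report its error, and we give no deterministic counterpart of the verification scheme in [31, Section 3.4]. Deciding whether $A=Z$, with $Z$ in factored form, is an instance of verifying a matrix product.
2. Proposition 6.1 concerns linear sketches only. It does not exclude other deterministic linear-time algorithms with relative error in the Frobenius or spectral norm.
3. The constants in Sections 3.2 and 3.3 rule out practical use of the present construction, and we have not analyzed rounding errors. Simpler fast even splittings would be the natural first step toward a practical version, and toward removing the factor $\Gamma$.
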